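# Limits of Convexification and Lifting in Tensor Block Coordinate Ascent for Hypergraph Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

The algorithm BCAGM of Nguyen, Gautier and Hein matches hypergraphs by solving a sequence of linear assignment problems. It lifts the third order score to a symmetric multilinear form, and convexifies it so that rounding to a single matching never loses value. We study how much can be gained from a better convexification or a better lift, for large sets of $N$ points.

First, take affinities between triples of distinct points and any weight that makes the original lift convex. A run started at a single matching then changes only $O(\sqrt N)$ correspondences, and this is tight. Second, there is an instance on which every convex fourth order lift finds the optimum from less than a $4/N$ fraction of the starting matchings. Third, among all symmetric lifts with the rounding property, convex or not, order $\Theta(N)$ is necessary and sufficient to guarantee, for every start and tie-breaking rule, an output that no exchange of two correspondences improves. The instances for the last two lower bounds have integer affinities of polynomial bit length, and greedy exchanges solve them from every start.

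## 1. Introduction

Hypergraph matching estimates correspondences between two point sets by comparing triples of points. It leads to the maximization of a cubic score over assignment matrices, which is NP-hard. Practical methods are therefore local, and the natural question is which local guarantees they can give.

Among second order methods, Leordeanu *et al.* [6] repeatedly linearize the score and solve an assignment problem. For third order scores, Duchenne *et al.* [2] use a tensor power iteration and Lee *et al.* [5] a reweighted random walk. Nguyen *et al.* [9] obtained monotonic ascent on the assignment matrices themselves. They lift the score to a quartic form, add $\alpha\|x\|^4$ to make it convex, and maximize the associated multilinear form one argument at a time. Convexity ensures that one of the four arguments is at least as good as the whole tuple. A similar shift appears in the power method of Kolda and Mayo [4].

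Nguyen *et al.* [10] later obtained the same rounding property with a third order form and a weaker convexity condition. They also observed that large weights often stall the iteration, and proposed a homotopy in the weight. In continuous optimization, Ahmadi and Hall [1] study how to choose a good convex decomposition of a polynomial. For set functions, El Halabi *et al.* [3] obtain discrete local optimality from non-polynomial convex extensions. These works suggest that a better lift might combine the guarantee with good fixed points. We are not aware of an earlier lower bound on what such a lift can achieve.

In this paper we prove three such bounds for BCAGM, the variant in [9] based on linear assignments. They allow increasing freedom in the choice of the lift.

1. **Any convexifying weight.** Match $N$ points to $N'\ge N$ points, with $N$ large and affinities supported on triples of distinct points. Once its four arguments agree, the algorithm changes only $O(N^{3/2}/N')$ correspondences. For $N'=N$ this is tight (Theorems 4.2 and 4.3).
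2. **Any convex fourth order lift.** On one instance, every such lift fails to find the optimum from more than a $1-4/N$ fraction of the starting matchings (Theorem 4.4).
3. **Any symmetric lift with the rounding property.** On one instance, every such lift of order at most $c_\varepsilon N$ has a stationary point with at most $\varepsilon N$ correct correspondences. Conversely, for every instance some lift of order $3N$ returns only matchings that no exchange improves (Theorems 4.5 and 4.6).

The third item is our main result. Items 2 and 3 concern $N'=N$, and the lift may depend on the instance in any way. Their instances use very large integer affinities, of polynomial bit length, and are solved by greedy exchanges in at most $2N$ steps.

The main lower bound comes from a selection problem. If several exchanges are useful separately but harmful together, the lift must choose among them, and polynomials of low degree cannot always do so. To prove this we combine a theorem of Sherstov [11] on random halfspaces with an estimate in the style of Newman [8].

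## 2. Hypergraph Matching and Admissible Lifts

Let $3\le N\le N'$. Let $M$ be the set of binary $N\times N'$ matrices with exactly one nonzero entry in each row and at most one in each column. We regard them as vectors in $\mathbb R^n$, $n=NN'$, and as permutations when $N=N'$. The number of rows in which $x,y\in M$ differ is
$$d(x,y)=N-\langle x,y\rangle=\tfrac12\|x-y\|^2 .$$

An *affinity tensor* is a nonzero, nonnegative, symmetric third order tensor $\mathcal F$ that vanishes whenever two of its three indices lie in a common row or column. This is the case when the entries compare triangles. We write $F$ for its trilinear form and $S(x)=F(x,x,x)$ for the score.

A *swap* exchanges two rows of a matching. A matching is *swap-optimal* if no swap increases $S$. *Greedy swapping* applies a best swap until it reaches such a matching.

**Definition 2.1.** A *lift* of order $m$ is a symmetric $m$-linear form $L$ on $\mathbb R^n$ such that $P(x)=L(x,\dots,x)$ equals $\lambda S(x)+\mu$ on $M$, for constants $\lambda>0$ and $\mu$. It is *convex* if $P$ is convex on $\mathbb R^n$. It is *admissible* if it has the rounding property
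$$L(x_1,\dots,x_m)\le\max_i P(x_i)\qquad\text{for all }x_1,\dots,x_m\in M.\tag{1}$$

For an admissible lift, BCAGM maintains $m$ blocks in $M$. A sweep replaces each block in turn by a maximizer of $L$ over $M$, with the other blocks fixed. If a sweep does not increase $L$, the algorithm picks a block $u$ with largest $P(u)$. It returns $u$ if $P(u)$ equals the current value of $L$. Otherwise it sets all blocks to $u$ and continues, which we call a *rounding step*. The value of $L$ never decreases.

A run is *started at* $x$ if all blocks initially equal $x$. Ties are broken arbitrarily unless we say otherwise. We call $x\in M$ *stationary* if $L(y,x,\dots,x)\le P(x)$ for all $y\in M$. If ties are resolved in favor of the current block, a run started at a stationary point returns that point.

The lift of [9] is $L_\alpha=L_0+\alpha G$, where
$$L_0(x_1,\dots,x_4)=\sum_{i=1}^4\langle\mathbf 1,x_i\rangle\,F\big((x_j)_{j\ne i}\big),$$
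$$G(x,y,z,t)=\tfrac13\big(\langle x,y\rangle\langle z,t\rangle+\langle x,z\rangle\langle y,t\rangle+\langle x,t\rangle\langle y,z\rangle\big).$$
Its diagonal is $P_\alpha(x)=4\langle\mathbf 1,x\rangle S(x)+\alpha\|x\|^4$. The form used in [10] is an admissible lift of order three.

For $N=N'$ we may specify an instance by any polynomial of degree at most three. Indeed, on $M$ we have $x_p^2=x_p$, and products of conflicting correspondences vanish. A product of $j\le3$ compatible correspondences equals $\binom{N-j}{3-j}^{-1}$ times the sum of the products over all compatible triples containing them. The case $j=0$ lets us add a constant to all coefficients. Thus, up to an increasing affine transformation, the polynomial agrees on $M$ with the score of an affinity tensor. Integer coefficients give integer entries with $O(\log N)$ additional bits.

## 3. Mathematical Foundations for the Lower Bounds

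### 3.1. Convex Lifts and the Size of the Affinity Tensor

Lemma 3.3 of [9] states that a symmetric fourth order form with convex diagonal satisfies (1) on all of $\mathbb R^n$. We use it in the following homogeneous version.

**Lemma 3.1.** *If $L$ is a symmetric fourth order form with convex diagonal $P$, then $P\ge0$ and*
$$|L(x_1,\dots,x_4)|\le\prod_iP(x_i)^{1/4}\le\tfrac14\sum_iP(x_i).$$

**Proof.** The function $P$ is even and convex with $P(0)=0$, so it is nonnegative. Apply (1) to the vectors $\pm x_i/(P(x_i)+\varepsilon)^{1/4}$ and let $\varepsilon\to0$. The second inequality is the AM-GM inequality. $\square$

It follows that a convexifying weight controls how fast the score varies on $M$. Put
$$h^2=N^{3/2}/N',\qquad\text{so that } h\le N^{1/4}.$$

**Lemma 3.2.** *If $P_\alpha$ is convex, then $\alpha>0$. Moreover, for all $x,y\in M$ and $u,v,w\perp\mathbf 1$,*
$$N|F(u,v,w)|\le\alpha h\,\|u\|\|v\|\|w\|,\tag{2}$$
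$$N|F(x,v,w)|\le2\alpha h\sqrt N\,\|v\|\|w\|,\tag{3}$$
$$|S(x)-S(y)|\le12\alpha h\,\|x-y\|.\tag{4}$$

**Proof.** Let $r_i$ be the indicator of row $i$ divided by $N'$. Put $\bar x=\sum_ir_i$ and $\theta^2=\|\bar x\|^2=N/N'$. For $i\ne j$, convexity and $F(\cdot,r_i,r_i)=0$ give
$$0\le L_\alpha(\bar x,\bar x,r_i-r_j,r_i-r_j)=-4NF(\bar x,r_i,r_j)+\frac{2\alpha\theta^2}{3N'}.$$
Summing over ordered pairs yields $4NS(\bar x)\le\frac23\alpha(N-1)\theta^4$. Since $S(\bar x)>0$, we get $\alpha>0$. We also get $P_\alpha(\bar x)\le\alpha N\theta^4=\alpha h^4$.

For $u,v,w\perp\mathbf 1$ we have $P_\alpha(u)=\alpha\|u\|^4$ and
$$\begin{aligned}
L_\alpha(\bar x,u,v,w)&=NF(u,v,w),\\
L_\alpha(\bar x,\bar x,v,w)&=2NF(\bar x,v,w)+\tfrac13\alpha\theta^2\langle v,w\rangle,\\
L_\alpha(\bar x,\bar x,\bar x,w)&=3NF(\bar x,\bar x,w).
\end{aligned}$$
Lemma 3.1 and $\theta\le h$ now give (2), together with
$$N|F(\bar x,v,w)|\le\alpha h^2\|v\|\|w\|,\qquad N|F(\bar x,\bar x,w)|\le\alpha h^3\|w\|.$$

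Every $x\in M$ equals $\bar x+u$ with $u\perp\mathbf 1$ and $\|u\|\le\sqrt N$. Expanding and using $h\le\sqrt N$ gives (3), and also
$$N|F(x,y,w)|\le\alpha h(h+\sqrt N)^2\|w\|\le4\alpha hN\|w\|.$$
Finally, (4) follows from $S(x)-S(y)=F(x,x,w)+F(x,y,w)+F(y,y,w)$ with $w=x-y$. $\square$

**Discussion.** The authors of [9] suggest that their scores might be convex, or nearly so, already for $\alpha=0$. Lemma 3.2 excludes exact convexity for every affinity tensor in our sense.

### 3.2. Polynomials on Three Quadrants

At most scales, a polynomial has about the same absolute value at $\tau$ and $-\tau$. This idea underlies Newman's lower bound for rational approximation [8]. We need a discrete version.

**Lemma 3.3.** *Let $p$ be a real univariate polynomial of degree at most $D$. For all but at most $10D$ integers $j\ge0$, each of $|p(5^j)|$ and $|p(-5^j)|$ is at most $\sqrt2$ times the other.*

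**Proof.** We may assume $p\neq0$, and roots at zero do not affect the ratio. Discard every $j$ for which some complex root $\zeta$ satisfies $\frac12<|\zeta|/5^j<2$. This discards at most $D$ indices.

For a nonzero root $\zeta$ and a remaining index $j$, put $\rho_j=\min\{|\zeta|/5^j,\,5^j/|\zeta|\}\le\frac12$. Then
$$\left|\ln\frac{|5^j-\zeta|}{|5^j+\zeta|}\right|\le\ln\frac{1+\rho_j}{1-\rho_j}\le(2\ln3)\rho_j .$$
Two geometric series give $\sum_j\rho_j\le\frac54$. Hence the numbers $\big|\ln|p(5^j)/p(-5^j)|\big|$ sum to at most $3D$ over the remaining indices. Since $\ln\sqrt2>\frac13$, at most $9D$ of them exceed $\ln\sqrt2$. $\square$

To obtain linearly many scales from Boolean variables, we use the following result.

**Theorem 3.4** (Sherstov [11, Theorem 4.3]). *There is a constant $\gamma>0$ with the following property. For every $r\ge 1$ and $k=\lfloor\gamma r\rfloor$, there are integers $0\le w_1,\dots,w_r<2^{k+1}$ and probability distributions $\mu_\sigma$, $\sigma\in\mathbb Z$, on the sets*
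$$\Big\{z\in\{0,1\}^r:\ \sum_iw_iz_i\equiv\sigma\pmod{2^{k+1}}\Big\},$$
*such that $\mathbb E_{\mu_\sigma}p$ is independent of $\sigma$ for every polynomial $p$ of degree at most $k$.*

The next lemma is the obstruction behind our main result. Its averaging step follows [11] and uses the symmetrization of Minsky and Papert [7].

**Lemma 3.5.** *There is a constant $\kappa>0$ such that, for all large $r$, some affine function $\ell$ on $\{0,1\}^{2r}$ with odd values and $O(r)$-bit integer coefficients has the following property. Write $s=\ell(\xi)$ and $t=\ell(\eta)$. No polynomials $g_1,g_2,g_3$ in $(\xi,\eta)\in\{0,1\}^{4r}$ of degree at most $\kappa r$ satisfy both of the following:*

1. *$g_i+g_j\le0$ everywhere, for all $i\ne j$.*
2. *$g_1>0$ where $s>0>t$, $g_2>0$ where $t>0>s$, and $g_3>0$ where $s,t<0$.*

**Proof.** With the notation of Theorem 3.4, define for $z,y\in\{0,1\}^r$
$$\ell(z,y)=1+2\Big(\sum_iw_iz_i-2^{k+1}\sum_iy_i\Big).$$
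Put $\kappa=\gamma/150$, $D=\lfloor\kappa r\rfloor$ and $J=\lfloor k/3\rfloor$. For large $r$ we have $J>40D$ and $D\le k$. Suppose that $g_1,g_2,g_3$ exist.

*Averaging.* For $\tau=\pm5^j$ with $0\le j<J$, put $\sigma=(\tau-1)/2$ and draw $z$ from $\mu_\sigma$. The number
$$q=2^{-k-1}\Big(\sum_iw_iz_i-\sigma\Big)$$
is an integer, and $0\le q\le r$ because $|\sigma|<2^{k+1}$. Draw $y$ uniformly among the vectors with $q$ ones. Then $\ell(z,y)=\tau$.

Given $z$, a multilinear monomial $z^Iy^{I'}$ of degree at most $D$ has expectation $z^I\binom q{|I'|}/\binom r{|I'|}$. This is a polynomial of degree at most $D$ in $(z,\tau)$. By Theorem 3.4, its expectation over $z$ is a polynomial of degree at most $D$ in $\tau$.

Average independently over $\xi$ and $\eta$ in this way. We obtain bivariate polynomials $\hat g_i(s,t)$ of degree at most $D$ that satisfy conditions 1 and 2 on the grid $\{\pm5^j:0\le j<J\}^2$.

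*Comparing the quadrants.* Put
$$R_1=-\hat g_2-\hat g_3,\quad R_2=-\hat g_1-\hat g_3,\quad R_3=-\hat g_1-\hat g_2,\quad T=R_1+R_2+R_3 .$$
These polynomials are nonnegative on the grid, and $R_i-T/2=\hat g_i$.

Choose $a=5^i$ and $b=5^j$ with $0\le i,j<J$ so that the conclusion of Lemma 3.3 holds at $i$ for $R_1(\cdot,-b)$ and $T(\cdot,-b)$, and at $j$ for $R_2(-a,\cdot)$ and $T(-a,\cdot)$. This is possible because at most $40DJ<J^2$ pairs are excluded. Then
$$R_1(-a,-b)\ge\frac{R_1(a,-b)}{\sqrt2}>\frac{T(a,-b)}{2\sqrt2}\ge\frac{T(-a,-b)}4 .$$
In the same way $R_2(-a,-b)>T(-a,-b)/4$. Condition 2 also gives $R_3(-a,-b)>T(-a,-b)/2$. The sum of these three inequalities contradicts the definition of $T$. $\square$

## 4. Limits of Tensor Block Coordinate Ascent

### 4.1. Ascent with an Arbitrary Convexifying Weight

We begin with the weight proposed in [9], namely $\alpha=3\|\mathcal F^4\|_2$. Here $\mathcal F^4$ is the tensor of $L_0$ and $\|\cdot\|_2$ is the Frobenius norm.

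**Proposition 4.1.** *For this weight, a run started at any $x\in M$ returns $x$.*

**Proof.** Nonnegativity gives $\|\mathcal F^4\|_2^2\ge4n\|\mathcal F\|_2^2$, so $\alpha\ge6N\|\mathcal F\|_2$. For $y\in M$ with $\delta=d(x,y)\ge1$,
$$L_\alpha(y-x,x,x,x)=3NF(y-x,x,x)-\alpha N\delta\le N^2\|\mathcal F\|_2\big(3\sqrt{2\delta}-6\delta\big)<0 .$$
Thus $x$ is the unique maximizer in every block update. $\square$

One might hope that the smallest convexifying weight removes the problem. The next theorem limits what it can achieve.

**Theorem 4.2.** *There are absolute constants $C$ and $N_0$ with the following property. Let $N_0\le N\le N'$, let $\mathcal F$ be any affinity tensor, and let $P_\alpha$ be convex. Then every block $x$ in a run started at $x_0\in M$ satisfies*
$$d(x,x_0)\le C\,N^{3/2}/N'\le C\sqrt N .$$

In particular, this applies to the remainder of any run after its first rounding step.

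**Proof.** Dividing $\mathcal F$ by $\alpha$, we may assume $\alpha=1$. For $a,b,c\in M$ define
$$B(a,b)=\tfrac N2F(a+b,a-b,a-b)+\tfrac N3d(a,b),$$
$$\Phi(a,b,c)=N\big(S(a)+S(b)+S(c)\big)-B(a,b)-B(a,c)-B(b,c).$$
By (3), the first term of $B$ has absolute value at most $4N^{3/4}d(a,b)$. Hence $B\ge0$ for large $N$.

We evaluate $\Phi$ on the three blocks that are held fixed in the next update. Call them $a,b,c$, where $c$ is the one that follows the updated block in cyclic order. If the update produces $x$, the next triple is $(a,b,x)$. Put $w=x-c$ and $\delta=d(x,c)$. Since $x$ is a maximizer and $c\in M$,
$$L_1(w,a,b,c)\ge0.\tag{5}$$

The terms of $\Phi$ involving $F$ add up to $\frac N2\sum\big(F(p,p,q)+F(p,q,q)\big)$, summed over the three pairs $\{p,q\}$ of blocks. Moreover $\langle w,a\rangle=d(c,a)-d(x,a)$, similarly for $b$, and $\langle w,c\rangle=-\delta$. Expanding gives the identity
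$$\begin{aligned}
\Phi(a,b,x)-\Phi(a,b,c)={}&L_1(w,a,b,c)+\tfrac N3\delta\\
&+\tfrac N2F(a+b,w,w)+\tfrac N2F(w,a-b,a-b)\\
&+\tfrac13\big(\langle w,a\rangle d(b,c)+\langle w,b\rangle d(a,c)+\langle w,c\rangle d(a,b)\big).
\end{aligned}$$
Suppose the distances among $a,b,c$ are at most $\rho$. We have $\|w\|\le2\delta$, and $|\langle w,p\rangle|\le\delta$ for $p\in M$. Together with (2), (3) and (5), this gives
$$\Phi(a,b,x)-\Phi(a,b,c)\ge\Big(\tfrac N3-4h\sqrt N-2h\rho-\rho\Big)\delta.\tag{6}$$
A rounding step does not decrease $\Phi$, because $B\ge0$ and the selected block has the largest score.

Let $\Lambda$ be the sum of $\delta$ over all updates so far. Every block seen so far is within distance $\Lambda$ of $x_0$. We prove by induction that, with $C=2\cdot144^2$,
$$\Phi-3NS(x_0)\ge\tfrac N4\Lambda\qquad\text{and}\qquad\Lambda\le Ch^2 .$$
Both statements hold initially and are preserved by rounding steps. If they hold before an update, we may take $\rho=2Ch^2$ in (6). As $h\le N^{1/4}$, the bracket in (6) is $N/3-O(N^{3/4})$, which is at least $N/4$ for $N\ge N_0$. So the first statement holds after the update. By $B\ge0$ and (4), it implies
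$$\tfrac N4\Lambda\le3N\cdot12h\sqrt{2\Lambda},$$
which gives the second. $\square$

**Theorem 4.3.** *For all large $N=N'$ there are an affinity tensor and a weight $\alpha$ with $P_\alpha$ convex such that every run started at the identity $I$ returns a matching at distance $\Omega(\sqrt N)$ from $I$.*

**Proof.** Let $k\le\sqrt N$ be a positive even integer, to be chosen below. Let $y$ be the permutation that exchanges the first $k$ points in pairs. Define the linear forms
$$\tau=N^{-3/4}\langle\mathbf 1,x\rangle,\qquad\sigma=N^{-1/2}\sum_{i>k}x_{ii},\qquad\nu=k^{-1/2}\sum_{i\le k}x_{i,y(i)} .$$
Write $\tau^3+\tau\sigma^2+\sigma^2\nu=S_1+E$, where $E$ collects the monomials with two factors in a common row or column. Then $S=N^{-3/4}S_1/4$ is the score of an affinity tensor, and
$$P_\alpha=\tau^4+\tau^2\sigma^2+\tau\sigma^2\nu-\tau E+\alpha\|x\|^4 .$$

*The term $E$.* Consider a product of linear forms $\ell_1,\ell_2,\ell_3$ with nonnegative coefficients. The conflicting part of $\ell_1\otimes\ell_2\otimes\ell_3$ is entrywise dominated by a sum of six tensors. Up to the order of the factors, each has the form $\sum_A\ell_1^A\otimes\ell_2^A\otimes\ell_3$. Here $A$ runs over all rows or over all columns, and $\ell^A$ is the restriction of $\ell$ to $A$. Such a tensor has operator norm at most $\|\ell_3\|\max_A\|\ell_1^A\|\|\ell_2^A\|$.

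In our case $\|\tau\|=N^{1/4}$, $\|\tau^A\|=N^{-1/4}$, $\|\sigma^A\|\le N^{-1/2}$ and $\|\sigma\|,\|\nu\|\le1$. No row or column meets the supports of both $\sigma$ and $\nu$. The operator norm is monotone on nonnegative tensors, so the tensor of $E$ has operator norm $O(N^{-1/4})$. Hence the second derivative of $\tau E$ at $x$ in direction $w$ is $O(Z^2)$, where $Z=\|x\|\|w\|$.

*Convexity.* Let $a,b,e$ be the values of $\tau,\sigma,\nu$ at $w$. The second derivative of $\tau^4+\tau^2\sigma^2+\tau\sigma^2\nu$ in direction $w$ is
$$(12\tau^2a^2+8\tau\sigma ab)+(2\sigma^2a^2+4\sigma\nu ab+2\sigma^2ae)+(2\tau^2b^2+2\tau\nu b^2+4\tau\sigma be).$$
This is at least
$$(12|\tau a|^2-8|\tau a|Z)+(2|\sigma a|^2-6|\sigma a|Z)+(2|\tau b|^2-6|\tau b|Z)\ge-11Z^2 .$$
The second derivative of $\|x\|^4$ is at least $4Z^2$. So $P_\alpha$ is convex for an absolute constant $\alpha\ge1$, independent of $k$.

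*The first update.* For $w=y-I$ we have $a=b=0$ and $e=\sqrt k$. For large $N$,
$$L_\alpha(w,I,I,I)=\frac{N^{1/4}}4\Big(\frac{(N-k)^2}N\sqrt k+O(N^{3/4}\sqrt k)\Big)-\alpha Nk\ge\frac{N^{5/4}\sqrt k}{10}-\alpha Nk .$$
Let $k$ be the largest even integer not exceeding $\sqrt N/(20\alpha)^2$. The first update then gains $\Omega(N^{3/2})$, so the output $u$ satisfies $P_\alpha(u)-P_\alpha(I)=\Omega(N^{3/2})$. By (4), this difference is at most $48\alpha N^{5/4}\|u-I\|$. Therefore $d(u,I)=\Omega(\sqrt N)$. $\square$

**Discussion.** Proposition 4.1 holds for all sizes, whereas Theorem 4.2 is asymptotic and its constants are large. Neither conflicts with the experiments in [9], where the algorithm is first run with $\alpha=0$.

### 4.2. Ascent with an Arbitrary Convex Fourth Order Lift

Many quartic forms agree with the score on $M$, and one could search among all of them. The following instance defeats every convex choice. From now on $N=N'$.

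**Theorem 4.4.** *For every $N\ge3$ there is an affinity tensor with $O(N^2\log N)$-bit integer entries such that:*

1. *Greedy swapping reaches the unique optimum from every start in at most $2N$ steps.*
2. *For every convex lift of order four, the fraction of matchings $x_0$ for which some run started at $x_0$ returns the optimum is less than $4/N$.*

**Proof.** Put $K=4N(17N^2)^{N^2}$ and use the polynomial
$$S_0(x)=\operatorname{tr}x-Kx_{11}(N-\operatorname{tr}x).$$
Its unique maximizer on $M$ is $I$. Call $x\ne I$ a *pit* if $x_{11}=1$.

At a pit, creating a new fixed point improves $S_0$. A transposition is one swap away from $I$. Every other $x\ne I$ moves some $j\ne1$ such that $(1\,j)$ is not a cycle of $x$. The swap that fixes $j$ increases the trace and keeps $x_{11}=0$. Thus only $I$ is swap-optimal. Since $S_0$ takes at most $2N$ values, statement 1 follows.

Let $L$ be a convex lift of order four, with $P=\lambda S_0+\mu$ on $M$, and put $f=(P(I)-P)/\lambda$. Then $f$ is concave, nonnegative on doubly stochastic matrices, and at least $2K$ at every pit. Consider a run started at a permutation $x_0$ with $x_0(1)\ne1$, so that $f(x_0)\le N$.

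Suppose an update replaces $x$ by $x'$, and let $a,b,c$ be the other blocks. For $u$ on the segment $[x,x']$, monotonicity and Lemma 3.1 give
$$4P(x_0)\le4L(u,a,b,c)\le P(u)+3P(I).$$
Hence $f\le4N$ on the whole segment.

Let $A$ be the set of correspondences used by any block so far. Let $Q(A)$ be the set of doubly stochastic matrices supported in $A$. Suppose that $f\le\beta$ on $Q(A)$, where $\beta\ge4N$, and that the update enlarges $A$ to $A'$. We claim that $f\le17N^2\beta$ on $Q(A')$.

By Markov's inequality for polynomials, a quartic that maps $[0,1]$ into $[0,\beta]$ has derivative at most $16\beta$ there. So the tangent plane of $f$ at $x$ is at most $17\beta$ on $Q(A)\cup\{x'\}$. By concavity, $f\le17\beta$ on the convex hull of this set.

Let $p$ be an average of at most $N^2$ blocks seen so far whose supports cover $A'$. Then $p$ lies in this hull, and its entries in $A'$ are at least $N^{-2}$. For $u\in Q(A')$ we can therefore write $p=N^{-2}u+(1-N^{-2})u'$ with $u'$ doubly stochastic. Concavity and $f(u')\ge0$ give $f(u)\le N^2f(p)$, which proves the claim.

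Initially $Q(A)=\{x_0\}$, and $A$ grows fewer than $N^2$ times. Hence $f\le K$ on $Q(A)$ throughout the run, and $Q(A)$ never contains a pit.

Suppose the run returns $I$. Then $x_0$ has no nontrivial cycle avoiding $1$, since that cycle alone would be a pit in $Q(A)$. The number of such $x_0$ is
$$\sum_{j=2}^N\frac{(N-1)!}{(N-j)!}<3(N-1)! .$$
Adding the $(N-1)!$ starts with $x_0(1)=1$ proves statement 2. $\square$

### 4.3. Ascent with an Admissible Lift of Arbitrary Order

We now drop convexity and keep only the rounding property (1).

**Theorem 4.5.** *For every $\varepsilon\in(0,1)$ there is $c_\varepsilon>0$ such that, for all large $N$, some affinity tensor with $O(N)$-bit integer entries has the following properties:*

1. *Greedy swapping reaches the unique optimum $x^*$ from every start in at most $2N$ steps.*
2. *Every admissible lift of order at most $c_\varepsilon N$ has a stationary point that shares at most $\varepsilon N$ correspondences with $x^*$.*

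**Proof.** *The instance.* Partition $\{1,\dots,N\}$ into the pairs $\{2i-1,2i\}$ and, if $N$ is odd, one singleton. A correspondence is *regular* if its row and column lie in the same part. A matching is regular if all its correspondences are. The regular matchings form a cube whose bits are the entries $x_{2i-1,2i}$, and swaps between them are single bit flips.

Let $r=\lfloor\varepsilon N/9\rfloor$. Name four of the bits $c_1,c_2,c_3,e$, and call the others *data bits*. Among the data bits choose two disjoint groups $\xi,\eta$ of size $2r$, and call the rest *padding*. Let $s=\ell(\xi)$ and $t=\ell(\eta)$ as in Lemma 3.5. Let $\omega<N$ be the number of data bits equal to zero. Put $\Gamma=1+\max(|s|+|t|+|st|)$ and
$$f_0=c_1s+c_2t+c_3st-\Gamma(c_1c_2+c_1c_3+c_2c_3),$$
$$f=f_0+4\Gamma e\big(N(c_1+c_2+c_3)-\omega\big).$$
The instance is given by the cubic polynomial
$$S_0=f+W\cdot(\text{number of regular correspondences used}),$$
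where $W=1+2(\max f-\min f)$ and the extrema are over the cube. Every regular matching is better than every irregular one.

*Greedy swapping.* Suppose row $i$ uses an irregular correspondence. Then some column of its part is held by a row outside that part. Swapping these two rows increases the number of regular correspondences. By the choice of $W$, every best swap increases this number. So a regular matching is reached within $N$ steps.

On the cube, a flip changes $f_0$ by less than $3\Gamma$. Write $c=(c_1,c_2,c_3)$. There are three cases.

- If $e=0$ and $c=0$, turning on $c_1,c_2,c_3$ gains $s,t,st$ respectively. At least one of these is positive, since $s,t\neq0$. No other flip improves the score.
- If $e=0$ and $c\ne0$, turning on $e$ gains at least $4\Gamma$ and is the best flip.
- If $e=1$, turning on any other bit improves the score, and turning it off decreases it. Turning off $e$ can help only if $c=0$. It then gains at most $4\Gamma(N-1)$, which is less than the gain from turning on $c_1$.

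Thus greedy swapping turns bits on until all of them equal one. This matching is $x^*$, and statement 1 follows.

*Stationary points.* Let $L$ be an admissible lift of order $m$. By (1), for all $x,y\in M$,
$$L(y-x,x,\dots,x)>0\quad\Longrightarrow\quad S_0(y)>S_0(x).\tag{7}$$
Let $x=x(\xi,\eta)$ be the regular matching in which $c$, $e$ and all padding bits are zero. It shares at most $8r+9\le\varepsilon N$ correspondences with $x^*$. Suppose that none of these matchings is stationary.

Let $\Delta_i$ be the fixed matrix that is added to turn on $c_i$, and put
$$g_i(\xi,\eta)=L(\Delta_i,x,\dots,x).$$
Since $x$ is affine in $(\xi,\eta)$, the degree of $g_i$ is at most $m-1$. Turning on two of the bits $c_i$ decreases the score. By (7), $g_i+g_j\le0$ for $i\ne j$.

As $x$ is not stationary, some $y\in M$ satisfies $L(y-x,x,\dots,x)>0$. By (7), $y$ is regular, so $y-x$ is a sum of single flips at $x$. By linearity, one of these flips has a positive value under $L(\cdot,x,\dots,x)$. By (7) again, that flip improves the score.

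If $s>0>t$, the only improving flip is $c_1$. If $t>0>s$, it is $c_2$. If $s,t<0$, it is $c_3$. So $g_1,g_2,g_3$ satisfy both conditions of Lemma 3.5, which forces $m-1>\kappa r$. Statement 2 follows with $c_\varepsilon=\kappa\varepsilon/10$. $\square$

The next theorem shows that the linear growth of the order is sharp.

**Theorem 4.6.** *Every affinity tensor has an admissible lift of order $3N$ for which BCAGM returns a swap-optimal matching, from every initial tuple in $M^{3N}$ and under every tie-breaking rule.*

**Proof.** For each permutation $v$, choose $v^+$ obtained from $v$ by an improving swap. Put $v^+=v$ if there is none.

Consider arrays $a\in\{1,\dots,N\}^{3\times N}$, and let $[v]$ be the array with $a_{ki}=v(i)$. An array is *attached* to $v$ if it arises from $[v]$ by replacing at most one entry $a_{ki}$ with $v^+(i)$. For $v\ne v'$, the arrays $[v]$ and $[v']$ differ in at least six cells. Arrays attached to different permutations therefore differ in at least four.

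Put $T(a)=S(v)$ if $a=[v]$, and $T(a)=S(v^+)$ for the other arrays attached to $v$. For unattached arrays put $T(a)=-K$, where $K>(3N)!\max_MS$. Let $L$ be the symmetrization of the multilinear form
$$(x^{ki})_{k\le3,\,i\le N}\longmapsto\sum_aT(a)\prod_{k,i}x^{ki}_{i,a_{ki}} .$$
On a tuple of permutations, $L$ is computed as follows. Place the $3N$ permutations in the $3N$ cells, let a permutation $y$ in cell $(k,i)$ write $y(i)$, and average $T$ over all placements.

If some placement gives an unattached array, then $L<0\le\min_MS$, and (1) holds strictly.

Otherwise all placements give arrays attached to the same $v$, because exchanging two arguments changes at most two cells. Every argument $y$ then satisfies $y(i)\in\{v(i),v^+(i)\}$ for all $i$, so $y\in\{v,v^+\}$. If $v^+\ne v$, at most one argument equals $v^+$, since two copies could be placed to produce two deviations from $[v]$. Up to order, the only remaining tuples are the following two, with values
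$$L(v,\dots,v)=S(v),\qquad L(v^+,v,\dots,v)=S(v)+\tfrac2N\big(S(v^+)-S(v)\big).$$

Since $N\ge3$, it follows that $L$ is an admissible lift and that (1) is strict unless all arguments agree. It also follows that $v$ is not stationary if $v^+\ne v$.

When BCAGM stops, (1) is an equality, so all blocks equal the output $u$. The last block was chosen as a maximizer, so $u$ is stationary. Hence $u$ is swap-optimal. $\square$

**Corollary 4.7.** *Let $m(N)$ be the least $m$ such that every $N\times N$ instance has an admissible lift of order at most $m$ whose outputs are swap-optimal for every start and tie-breaking rule. Then $m(N)=\Theta(N)$.*

**Proof.** Theorem 4.6 gives $m(N)\le3N$. In Theorem 4.5 with $\varepsilon=\frac12$, only $x^*$ is swap-optimal, and a run started at the stationary point can return that point. $\square$

**Discussion.** The lift in Theorem 4.6 is described by a table of exponential size and serves only to show sharpness. The lower bound uses admissibility only through (7). It therefore applies to every iteration $x\mapsto\arg\max_{y\in M}\langle g(x),y\rangle$ with a polynomial map $g$ of degree at most $c_\varepsilon N-1$, provided that $\langle g(x),y-x\rangle>0$ implies $S(y)>S(x)$ on $M$. This includes linearizing any convex polynomial extension of the score of degree at most $c_\varepsilon N$.

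## 5. Conclusion and Outlook

We have determined two limits of tensor block coordinate ascent for large point sets of equal size. With a convexifying weight in the lift of [9], the largest possible movement from a starting matching is $\Theta(\sqrt N)$. With an arbitrary admissible lift, the order needed to guarantee swap-optimal outputs is $\Theta(N)$. A method of bounded order therefore needs a further ingredient for this guarantee, such as explicit swap steps.

Several cases remain open. Our instances in Theorems 4.4 and 4.5 use very large affinities, and we do not know the required order when the affinities are polynomially bounded integers. The proofs also do not cover non-symmetric forms, lifts that change during the run as in the homotopy method of [10], or the second algorithm of [9], which calls a quadratic assignment solver.
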